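# EXPONENTIAL SIZE BOUNDS FOR CONTINUOUS EMBEDDINGS OF NON-ZERO DEGREE FOR LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Pathfollowing methods embed a linear complementarity problem into a one-parametric problem, usually with additional variables. We determine how large the embedding must be under the standard hypotheses which guarantee success: continuous dependence on the data, compactness, a fixed non-zero signed number of starting points, and correctness of every end point. For order $n\ge2$, such an embedding can treat all right-hand sides only for $R_0$-matrices of non-zero degree. We construct one embedding for this whole class. Once its coefficients are given, it can be evaluated with $O(n^42^n)$ operations. We prove, without any complexity-theoretic assumption, that every such embedding of the class needs at least $\binom{n-1}{\lfloor (n-1)/2\rfloor}-1$ operations. A lower bound of $2^n$ holds for a single matrix of order $2n+O(1)$ with a two-parameter family of right-hand sides, although this family has an optimization embedding with one starting point.

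**Key words:** Linear complementarity problem, embedding, pathfollowing methods, Brouwer degree, lower bounds.

**RESUMEN**

Se estudian las inmersiones del problema de complementariedad lineal que dependen continuamente de los datos, cumplen una condición de compacidad, tienen un grado inicial fijo no nulo y terminan solamente en soluciones. Para la clase de las matrices $R_0$ de orden $n\ge2$ y grado no nulo, su tamaño mínimo es $2^n$ salvo factores polinomiales, sin contar el cálculo de los coeficientes. Se obtiene también una cota exponencial para una sola matriz y una familia biparamétrica de términos independientes.

**Palabras clave:** Complementariedad lineal, inmersión, métodos de continuación, grado de Brouwer, cotas inferiores.

## 1. INTRODUCTION

An *instance* is a pair $c=(B,q)$ consisting of a real $n\times n$ matrix and a vector $q\in\mathbb R^n$. With
$$M(c):=\{x\in\mathbb R^n\mid x\ge0,\ Bx+q\ge0,\ x^T(Bx+q)=0\},$$
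the linear complementarity problem reads

(LCP) Determine an element of $M(c)$.

Allende, Guddat and Nowack (2002) proposed a penalty embedding of (LCP) with $3n+1$ variables, intended for an arbitrary matrix $B$. Their argument follows a general pattern (cf. Chow et al. (1978), Guddat et al. (1990)). The path cannot escape and cannot return to the start, so it arrives at $t=1$, where every point solves the problem. We ask what this pattern can achieve if the embedding and its additional variables may be chosen freely.

**Definition 1.1.** An *embedding* of a set $C$ of instances consists of a continuous map $H:C\times\mathbb R^N\times[0,1)\to\mathbb R^N$ and a continuous output map $\xi:Z\to\mathbb R^n$ on $Z:=H^{-1}(0)$, with the following properties.

**(E1)** $Z\cap(C'\times\mathbb R^N\times[0,t'])$ is compact for every compact $C'\subseteq C$ and every $t'<1$.

**(E2)** The Brouwer degree $m$ of $H(c,\cdot,0)$ is non-zero and is the same for all $c\in C$.

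**(E3)** If $(c_k,y_k,t_k)\in Z$, $c_k\to c\in C$ and $t_k\to1$, then a subsequence of $\xi(c_k,y_k,t_k)$ converges to a point of $M(c)$.

Its *size* is the least $s$ such that, for each $c$, the map $H(c,\cdot,\cdot)$ is computed from $(y,t)$ and real constants by a straight-line program with at most $s$ operations $+,-,\times,/,\sqrt{\ },\max$, all defined at every $(y,t)$.

The number $m$ counts the starting points with signs, and $m\neq0$ prevents their paths from cancelling in pairs. It is automatically independent of $c$ if the start system is, or if the start system is defined and satisfies (E1) on a connected set of instances containing $C$. The program and its constants may depend on $c$ in any way that keeps $H$ continuous. Neither finding them nor evaluating $\xi$ is counted.

Let $n\ge2$, let $\mathcal D_n$ be the class of $R_0$-matrices of non-zero degree (cf. Section 2), and put
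$$\Delta_n:=\binom{n-1}{\lfloor (n-1)/2\rfloor}\sim\frac{2^n}{\sqrt{2\pi n}}.$$
We prove the following results about embeddings in the sense of Definition 1.1.

1. $\mathcal D_n$ is the largest class of matrices that has an embedding for all $q$. One embedding with a fixed start system serves the whole class, and each of its starting points is joined to a solution.
2. The least size of an embedding of $\mathcal D_n\times\mathbb R^n$ lies between $\Delta_n-1$ and $O(n^42^n)$. Thus a single evaluation of the best embedding costs as much, up to a polynomial factor, as trying all complementary bases.
3. There are a matrix of order $2n+O(1)$ and a parallelogram of right-hand sides for which an embedding with one starting point exists, but the least size of any embedding is $\Theta(2^n)$.

The earlier exponential bounds known to us concern the paths of particular methods (Murty (1978), Savani and von Stengel (2006)) or functions given by an oracle (Hirsch et al. (1989)). The completeness results of Goldberg et al. (2013) and Kontogiannis et al. (2026) exclude efficient algorithms only under complexity assumptions. Our bounds are unconditional and cover all embeddings at once. In this respect they resemble the bounds on extended formulations of Yannakakis (1991) and Fiorini et al. (2015). The use of topology to bound algorithms goes back to Smale (1987), who counted branchings.

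We do not bound the running time of arbitrary algorithms for (LCP). Methods that branch on $q$, or that admit false end points on some instances, lie outside Definition 1.1. Our upper bounds show that the lower bounds are nearly attained. They are not practical algorithms.

Section 2 collects the background. Section 3 contains the lower bound for $\mathcal D_n$, Section 4 the universal embedding, and Section 5 the example with one starting point.

## 2. THEORETICAL BACKGROUND

We write $|\cdot|$ for the Euclidean norm, and $z^+=\max(z,0)$, $z^-=\max(-z,0)$ componentwise. For a continuous map $G$ with compact zero set, $\deg G$ is its Brouwer degree on a neighbourhood of that set. We use homotopy invariance, additivity and excision (Deimling (1985)), and basic properties of semialgebraic sets (Bochnak et al. (1998)).

Put $F_B(z):=Bz^+-z^-$. The zeros $z$ of $F_B+q$ correspond to the points $x\in M(B,q)$ through $x=z^+$ and $z=x-(Bx+q)$. On the open orthant with positive coordinates $J$, the map $F_B$ is linear with determinant $\det B_{JJ}$.

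The matrix $B$ is an *$R_0$-matrix* if $F_B$ vanishes only at $0$, and then $\deg B:=\deg F_B$ (Howe and Stone (1983), Cottle et al. (1992)). These matrices form an open set, on which the degree is locally constant. Call $v$ *generic* if it is not in the image under $F_B$ of a coordinate hyperplane or of an orthant on which $F_B$ is singular. For an $R_0$-matrix and generic $v$,
$$\deg B=\sum_{F_B(z)=v}\operatorname{sign}\det DF_B(z).\tag{2.1}$$
The sum has at most $2^n$ terms.

**Remark 2.1 (optimization embeddings).** Consider problems
$$P_c(t):\qquad\min\{f\mid h_i=0,\ i\in I,\ g_j\ge0,\ j\in J\},\qquad t\in[0,1],$$
whose variables include $x$, and whose functions and gradients are jointly continuous in the variables and $(c,t)$. Their stationary points, with multipliers, correspond to the zeros of the map of Kojima (1980),
$$H=\Big(Df-\sum\lambda_iDh_i-\sum\mu_j^+Dg_j,\ \ (h_i)_{i\in I},\ \ (g_j-\mu_j^-)_{j\in J}\Big).\tag{2.2}$$
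Suppose that the feasible sets are bounded uniformly in $t$ and locally uniformly in $c$. Then:

- (E1) holds if the Mangasarian-Fromovitz Constraint Qualification (MFCQ) is satisfied for $t<1$, because it bounds the multipliers (Gauvin (1977)).
- (E2) holds with $|m|=1$ if $P_c(0)$ is independent of $c$ and has a unique stationary point, which is non-degenerate.
- (E3) holds with $\xi=x$ if $x\in M(c)$ at all feasible points of $P_c(1)$.

**Lemma 2.2.** *Let an embedding of a compact set $C$ be given, and let $\varepsilon>0$. For all $t$ close enough to $1$, the map $H(\cdot,\cdot,t)$ has a compact zero set, $\deg H(c,\cdot,t)=m$ for all $c$, and at each zero the pair $(c,\xi)$ is within $\varepsilon$ of $\{(c',x)\mid c'\in C,\ x\in M(c')\}$.*

**Proof:** The first two statements follow from (E1) and homotopy invariance. A sequence of counterexamples to the last one, with $t_k\to1$, would have a subsequence contradicting (E3). □

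**Lemma 2.3.** *Let $G:\mathbb R^N\to\mathbb R^N$ be continuous and have no zero on the boundary of a bounded open set $\Omega$.*

*(i) If $G$ is computed with $s$ operations, then $|\deg(G,\Omega)|\le2^s$.*

*(ii) If $G$ is polynomial of degree at most $\delta\ge1$ on each of $p$ polyhedra covering $\mathbb R^N$, then $|\deg(G,\Omega)|\le p\,\delta^N$.*

**Proof:** (i) All intermediate results are semialgebraic functions. Outside a closed semialgebraic set $T$ of dimension less than $N$ they are analytic. After enlarging $T$, each radicand and each difference of the two arguments of a maximum is, on every component of $\mathbb R^N\setminus T$, either nowhere zero or identically zero. Since $\dim G(T)<N$, there are arbitrarily small regular values $v\notin G(T)$. For these, $|\deg(G,\Omega)|\le\#G^{-1}(v)$.

For each operation with arguments $a,b$, introduce a variable $w$ and the corresponding equation
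$$w=a\pm b,\qquad w=ab,\qquad wb=a,\qquad w^2=a\qquad\text{or}\qquad(w-a)(w-b)=0.$$
Add the $N$ linear equations saying that the output is $v$. Every point of $G^{-1}(v)$ gives a solution of this system. Near that solution in $\mathbb C^{N+s}$, the first $s$ equations successively force each $w$ to equal the holomorphic extension of its intermediate result. As $DG$ is non-singular, the solution is isolated. By Bézout's inequality (Fulton (1984)), the number of isolated solutions is at most the product of the degrees, hence at most $2^s$.

(ii) Take for $T$ the union of the boundaries of the polyhedra, and apply Bézout's inequality to each piece. □

Finally, $L(k):=\operatorname{lcm}(1,\dots,k)$ satisfies
$$2^{k-1}\le L(k)\le2^{O(k)}.\tag{2.3}$$
The upper bound is Chebyshev's. For the lower bound (cf. Nair (1982)), note that
$$\int_0^1x^j(1-x)^{k-1-j}\,dx=\frac{1}{k\binom{k-1}{j}}$$
is an integer multiple of $1/L(k)$, and choose the largest binomial coefficient.

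## 3. PROPERTIES OF ARBITRARY EMBEDDINGS

Additional variables can change the degree of a system. We first show that they can only multiply it by an integer. The underlying idea is that of the fixed point transfer of Dold (1976), but our proof is direct.

**Theorem 3.1.** *Let $n\ge2$. If $\{(B,q)\mid |q|=1\}$ has an embedding, then $B\in\mathcal D_n$ and $\deg B$ divides $m$.*

**Proof:** Write $F=F_B$. The expression $F(x-Bx-q)+q$ is Lipschitz in $(q,x)$ and vanishes for $x\in M(B,q)$. By Lemma 2.2 we can therefore fix $t$ and $\kappa<1$ such that, on the compact zero set of $H(\cdot,\cdot,t)$, the function $\zeta_0:=\xi-B\xi-q$ satisfies
$$|F(\zeta_0)+q|\le\kappa.\tag{3.1}$$
Extend $\zeta_0$ continuously to all $(q,y)$ with $|q|=1$. For $v\ne0$ put
$$G(v,y):=H\big((B,-v/|v|),y,t\big),\qquad\zeta(v,y):=|v|\,\zeta_0(-v/|v|,y).$$
There are constants $\alpha,\beta>0$ such that, wherever $G=0$,
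$$|F(\zeta)-v|\le\kappa|v|,\qquad\alpha|v|\le|\zeta|\le\beta|v|,\qquad|y|\le\beta.\tag{3.2}$$

For $z\ne0$, consider the map $(v,y)\mapsto(\zeta-z,G)$ on $(\mathbb R^n\setminus\{0\})\times\mathbb R^N$. By (3.2), its zeros stay in a compact set while $z$ varies in a compact subset of $\mathbb R^n\setminus\{0\}$. Since $\mathbb R^n\setminus\{0\}$ is connected, its degree $e$ does not depend on $z$.

Choose a generic $v_0\neq0$ and consider
$$\big((1-\theta)v+\theta F(\zeta)-v_0,\ G\big),\qquad\theta\in[0,1].$$
The zeros satisfy $(1-\kappa)|v|\le|v_0|\le(1+\kappa)|v|$, so they form a compact set. At $\theta=0$ the degree is $\deg G(v_0,\cdot)=m$. At $\theta=1$ the zero set is the disjoint union of the sets $\{\zeta=z,\ G=0\}$ with $F(z)=v_0$. Near each of them the map equals $(DF(z)(\zeta-z),G)$. Hence
$$m=e\sum_{F(z)=v_0}\operatorname{sign}\det DF(z).$$

In particular $e\ne0$. Thus every $z\ne0$ is a value of $\zeta$ at a zero of $G$, and (3.2) gives $F(z)\ne0$. So $B$ is an $R_0$-matrix, and $m=e\deg B$ by (2.1). □

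Matrices of high degree were constructed by Morris (1990), and we claim no novelty for the value $\Delta_n$. What we need is that every smaller value occurs too. The construction is related to the knapsack reduction of Chung (1989).

**Lemma 3.2.** *Let $n\ge2$ and $\mathbf 1=(1,\dots,1)^T$. For each $d\in\{1,\dots,\Delta_n\}$ there is a vector $a>0$ such that $B_d:=\mathbf 1a^T-I$ is an $R_0$-matrix with $|\deg B_d|=d$.*

**Proof:** Let $k=\lfloor(n-1)/2\rfloor$ and $\alpha_i=2^n+2^{i-1}$ for $i<n$. The sums $\alpha(J)=\sum_{i\in J}\alpha_i$ over $J\subseteq\{1,\dots,n-1\}$ are distinct integers, and $|J|2^n\le\alpha(J)<(|J|+1)2^n$.

Put $T_0=k2^n-\frac12$. Let $T$ exceed by $\frac12$ the $d$-th smallest sum with $|J|=k$. Then exactly $d$ sets satisfy
$$T_0<\alpha(J)<T,\tag{3.3}$$
and each of them has $k$ elements. Define $a_i=\alpha_i/T$ for $i<n$, and $a_n=(T-T_0)/T$.

Let $q=(0,\dots,0,-\gamma)^T$ with $\gamma\in\{0,1\}$, and write $\sigma=a^Tx$. Then $x\in M(B_d,q)$ means
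$$\sigma\ge\gamma,\qquad x_i\in\{0,\sigma\}\ \ (i<n),\qquad x_n\in\{0,\sigma-\gamma\}.$$
Suppose $\sigma>0$, and let $J=\{i<n\mid x_i=\sigma\}$. If $x_n=0$, then $\alpha(J)=T$, which is impossible because $T$ is not an integer. So $x_n=\sigma-\gamma$, and the equation $\sigma=a^Tx$ becomes
$$\sigma\,(\alpha(J)-T_0)=\gamma\,(T-T_0).$$

For $\gamma=0$ this is impossible, so $B_d$ is an $R_0$-matrix. For $\gamma=1$ we obtain exactly one solution for each set in (3.3). It has $\sigma>1$, so the corresponding $z$ has no zero coordinate. The Jacobian determinant there is the principal minor on $J\cup\{n\}$, namely
$$(-1)^{k+1}\Big(1-\sum_{i\in J\cup\{n\}}a_i\Big)=(-1)^k\,\frac{\alpha(J)-T_0}{T}.$$
Therefore $\deg B_d=\deg(F_{B_d}+q)=(-1)^kd$. □

**Theorem 3.3.** *Let $n\ge2$, and let $C$ contain all instances $(B_d,q)$ with $1\le d\le\Delta_n$ and $|q|=1$.*

*(i) For every embedding of $C$, the number $m$ is a multiple of $L(\Delta_n)$, and the size is at least $\Delta_n-1$.*

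*(ii) Suppose that the embedding has the form (2.2), and that $P_c(0)$ is given by polynomials of degree at most $\delta$. Then the total number of variables and constraints is at least $(\Delta_n-1)/\log_2(2\delta)$.*

*(iii) If the matrices $B_d$ are distributed in any way among several embeddings, each treating all unit vectors $q$, then the sizes add up to at least $\Delta_n-1$.*

**Proof:** By Theorem 3.1 and Lemma 3.2, every $d\le\Delta_n$ divides $m$. Since $m\ne0$, (2.3) gives $|m|\ge2^{\Delta_n-1}$. Now (i) follows from Lemma 2.3(i), applied to $H(c,\cdot,0)$.

In (ii), the map (2.2) is polynomial of degree at most $\delta$ for each sign pattern of $\mu$. So $|m|\le(2\delta)^N$ by Lemma 2.3(ii).

In (iii), the product of the individual numbers $m$ is a non-zero multiple of $L(\Delta_n)$, and Lemma 2.3(i) applies to each factor. □

**Remark 3.4.** Condition (E3) entered only through (3.1). The bounds therefore persist if, at some level $t$, the embedding merely delivers points $z$ whose residual $|F_B(z)+q|$ is smaller than that of $z=0$.

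**Remark 3.5.** Consider an optimization embedding as in Remark 2.1, with a unique non-degenerate starting point and only solutions as feasible points at $t=1$. This is the design of Allende et al. (2002). If it satisfies MFCQ for all $t<1$ and all unit vectors $q$, then $B$ is an $R_0$-matrix of degree $\pm1$. Required for all these $q$, the constraint qualification is thus an assumption on $B$.

## 4. A UNIVERSAL EMBEDDING

Let $n\ge2$ and $\emptyset\ne\mathcal B\subseteq\mathcal D_n$. Let $\ell$ be the least common multiple of the numbers $|\deg B|$, $B\in\mathcal B$. By (2.1) and (2.3), $\log\ell=O(2^n)$. We work on the open set
$$\mathcal U:=\{B\in\mathcal D_n\mid\deg B\text{ divides }\ell\}\supseteq\mathcal B.$$

For $b\in\mathbb C$ put $b^{[e]}=b^e$ if $e>0$, and $b^{[e]}=\bar b^{\,|e|}$ if $e<0$. For $Y=(z,\lambda,b)\in\mathbb R^n\times\mathbb R\times\mathbb C$ define
$$E^c(Y):=\big(F_B(z)+q,\ \lambda,\ b^{[\ell/\deg B]}\big),\qquad E^0(Y):=(z,\ \lambda,\ b^\ell-1).$$
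By repeated squaring, both maps have size $O(2^n)$. We first join them locally in $B$, and then glue the local homotopies.

A continuous family of maps is called *admissible* if its zero set over every compact set of parameters is compact. A bounded number $p$ of consecutive homotopies $\Gamma^i$ can be concatenated at a cost proportional to their total size, using
$$\sum_{i=1}^p\Gamma^i\big(\cdot,\min\{1,(p\theta-i+1)^+\}\big)-\sum_{i=1}^{p-1}\Gamma^i(\cdot,1).$$

The next two lemmas are a quantitative version of Hopf's degree theorem, obtained from Pontryagin's construction (cf. Milnor (1965)).

**Lemma 4.1.** *Let $G,G':\mathbb R^n\to\mathbb R^n$ be continuous maps of size at most $s$ with the same zeros $z_1,\dots,z_r$, where $r\ge1$. Suppose that both are $C^1$ near each $z_i$, and that $A_i=DG(z_i)$ and $A_i'=DG'(z_i)$ satisfy $\det A_i\det A_i'>0$. Then $(G(z),\lambda)$ and $(G'(z),\lambda)$ are joined by a homotopy of size $O(s+n^2r)$ with constant zero set.*

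**Proof:** Choose disjoint closed balls of radius $\delta$ around the $z_i$ such that, on each punctured ball,
$$|G(z)-A_i(z-z_i)|<|A_i(z-z_i)|,$$
and likewise for $G'$. Put $\chi_i=(1-|z-z_i|^2/\delta^2)^+$, $\chi=\sum\chi_i$ and
$$\Phi_A(z,\lambda):=\Big(\sum_i\chi_iA_i(z-z_i),\ \ \chi\lambda+1-\chi\Big).$$
A zero of $\Phi_A$ has $\chi>0$. So, for any non-singular matrices $A_i$, the zeros are exactly the points $(z_i,0)$.

For $\theta<1$, the first component of $(1-\theta)(G,\lambda)+\theta\Phi_A$ vanishes only at the $z_i$, where the second component is $\lambda$. This joins $(G,\lambda)$ to $\Phi_A$. In the same way we join $(G',\lambda)$ to $\Phi_{A'}$.

By Gaussian elimination, $A_i'A_i^{-1}$ is a product of a positive diagonal matrix and $O(n^2)$ matrices that differ from $I$ in one off-diagonal entry. Moving each factor linearly from $I$ gives a path of non-singular matrices from $A_i$ to $A_i'$. It can be applied to a vector with $O(n^2)$ operations. These paths join $\Phi_A$ to $\Phi_{A'}$. □

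**Lemma 4.2.** *For every open ball $U\subseteq\mathcal U$ there is an admissible family of homotopies from $E^c$ to $E^0$, $c\in U\times\mathbb R^n$, of size $O(n^22^n)$.*

**Proof:** The degree has a constant value $d$ on $U$. Put $e=\ell/d$.

*Step 1.* Let $B_*$ be the centre of $U$, and let $-q_*$ be generic for $B_*$. Move $(B,q)$ linearly to $(B_*,q_*)$. This is admissible because $|F_B(z)|/|z|$ has a positive lower bound on each compact subset of $U$. The map $G=F_{B_*}+q_*$ has $r\le2^n$ regular zeros $z_i$, whose signs $\varepsilon_i$ add up to $d$.

*Step 2.* Choose orthonormal coordinates $z=(a,z')\in\mathbb C\times\mathbb R^{n-2}$, the same in source and target, in which the zeros $z_i=(a_i,z_i')$ have distinct $a_i$. Real parts of interpolation polynomials give a map $\pi:\mathbb C\to\mathbb R^{n-2}$ of size $O(nr)$ with $\pi(a_i)=z_i'$. Then
$$G'(a,z'):=\Big(\prod_i(a-a_i)^{[\varepsilon_i]},\ z'-\pi(a)\Big)$$
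has the same regular zeros and signs as $G$. Lemma 4.1 replaces $G$ by $G'$.

*Step 3.* Scale the $a_i$ and $\pi$ linearly to zero. The zeros stay bounded. The product becomes $|a|^{2j}a^{[d]}$ for some $j\ge0$, and we deform it linearly into $a^{[d]}$.

*Step 4.* In the two complex coordinates, use the linear homotopies
$$(a^{[d]},b^{[e]})\to(a^{[d]},b^{[e]}-a)\to(b^\ell,b^{[e]}-a)\to(b^\ell,-a)\to(a,b^\ell)\to(a,b^\ell-1).$$
The first four vanish only at the origin. For the second, this follows from $(b^{[e]})^{[d]}=b^\ell$. In the fourth, each map is an invertible linear function of $(a,b^\ell)$. In the last, the zeros have $a=0$ and $|b|\le1$.

Every step has size $O(n^22^n)$. □

The local homotopies need not agree where the balls overlap. We glue them by an explicit form of a principle from Lusternik-Schnirelmann theory: a product vanishes if its factors vanish on the respective members of an open cover. Here each factor plays the role of the difference between $E^0$ and $E^c$.

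**Theorem 4.3.** *The set $\mathcal B\times\mathbb R^n$ has an embedding with $O(n^3)$ variables and size $O(n^42^n)$, defined for all $t\in[0,1]$. Its start system is independent of the instance and has exactly $\ell^{\,n^2+1}$ zeros, all regular with positive sign. For every instance, each starting point is joined by a path of zeros to a point with $t=1$, whose output solves (LCP).*

**Proof:** *The cover.* Let $k=n^2+1$. There is a cover of $\mathcal U$ by open sets $U_1,\dots,U_k$, each a disjoint union of open pieces, with every piece contained in a ball in $\mathcal U$. To obtain it, triangulate $\mathcal U$ so finely that each vertex star lies in such a ball. The pieces of $U_j$ are then the open stars, in the barycentric subdivision, of the barycentres of the $(j-1)$-simplices.

Applying Lemma 4.2 on each piece gives an admissible family $\Gamma_j(c,Y,\tau)$ for $B\in U_j$. We parametrize it by $\tau\in\mathbb R$ so that
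$$\Gamma_j=E^c\quad\text{for }\tau\le-1,\qquad\Gamma_j=E^0\quad\text{for }\tau\ge1.\tag{4.1}$$

Choose continuous functions $\varphi_j,\psi_j:\mathcal U\to[0,1]$ with supports in $U_j$, such that $\max_j\varphi_j=1$ and $\psi_j=1$ on $\operatorname{supp}\varphi_j$. Replace $\Gamma_j$ by $\psi_j\Gamma_j+(1-\psi_j)\Gamma^0$, where $\Gamma^0$ satisfies (4.1) and interpolates linearly in between. Now $\Gamma_j$ is defined for all $B\in\mathcal U$, satisfies (4.1), and is admissible over $\operatorname{supp}\varphi_j$.

*The system.* In the variables $Y_1,\dots,Y_k,\tau_1,\dots,\tau_k,\rho$, consider
$$\Gamma_j(c,Y_j,\tau_j)=0,\qquad j=1,\dots,k,\tag{4.2}$$
$$|\tau_j|-1-\varphi_j(B)(\rho-1)=0,\qquad j=1,\dots,k,\tag{4.3}$$
$$\max\big\{-\rho^+,\ \min\{\rho^+,2\tau_1,\dots,2\tau_k\}\big\}-(1-2t)=0.\tag{4.4}$$

An index with $\varphi_j=1$ shows that $\rho\ge0$. If $\rho>1$, then all $|\tau_j|\ge1$, and the maximum in (4.4) has absolute value greater than $1$. This is impossible for $t\in[0,1]$. Hence $\rho\le|\tau_j|\le1$ for all $j$. The maximum is then $\rho$ if all $\tau_j$ are positive, and $-\rho$ otherwise. It follows that:

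- at $t=0$, we have $\rho=1$ and all $\tau_j=1$;
- at $t=1$, we have $\rho=1$, all $\tau_j\in\{-1,1\}$, and at least one $\tau_j=-1$.

The system is admissible. Indeed, if $\varphi_j(B)>0$, then $Y_j$ is controlled by the admissibility of $\Gamma_j$ over $\operatorname{supp}\varphi_j$. If $\varphi_j(B)=0$, then $\tau_j=\pm1$, and $Y_j$ is a zero of $E^c$ or $E^0$.

Write $Y_j=(z_j,\lambda_j,b_j)$ and define
$$\xi:=\sum_{j=1}^kz_j^+\,\frac{1-\tau_j}{2}\prod_{i<j}\frac{1+\tau_i}{2}.$$
At $t=1$ this equals $z_j^+$ for the first $j$ with $\tau_j=-1$. By (4.1) it belongs to $M(c)$. Together with admissibility on $[0,1]$, this proves (E1) and (E3).

*The start.* We join the system at $t=0$ to
$$H_0:=\big(E^0(Y_1),\dots,E^0(Y_k),\ \tau_1-1,\dots,\tau_k-1,\ \rho-1\big)$$
by three linear homotopies, none of which changes the zero set.

1. Replace $\Gamma_j$ by $E^0$. The other equations force $\tau_j=1$, where these maps agree.
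2. Replace the left side of (4.3) by $\tau_j-1$. Equation (4.4) says $\min\{\rho,2\tau_1,\dots,2\tau_k\}=1$. Along the homotopy we thus have $\tau_j=1+(1-\theta)\varphi_j(\rho-1)\ge1$, which forces $\rho=1$ and $\tau_j=1$.
3. Replace the left side of (4.4) by $\rho-1$. When all $\tau_j=1$, these two functions have the same sign.

We prefix the reverse of this deformation to (4.2)–(4.4) and rescale $t$. The map $H_0$ has $\ell^k$ regular zeros, all of positive sign, so (E2) holds. There are $k(n+4)+1$ variables, and the size is $O(kn^22^n)$.

*The paths.* For fixed $c$ the zero set is compact and semialgebraic, so it has finitely many components, each path-connected. Suppose that a component contains a starting point and misses $t=1$. On an isolating neighbourhood of it, the degree would be positive at $t=0$ and zero at $t=1$. This contradicts homotopy invariance. □

Theorems 3.1, 3.3 and 4.3 combine as follows.

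**Corollary 4.4.** *Let $n\ge2$, and let $\mathcal B$ be a non-empty class of $n\times n$ matrices.*

*(i) $\mathcal B\times\mathbb R^n$ has an embedding if and only if $\mathcal B\subseteq\mathcal D_n$.*

*(ii) In that case every embedding has $m$ divisible by $\ell$, and $m=\ell^{\,n^2+1}$ is attained. In particular, one regular starting point suffices if and only if all degrees are $\pm1$.*

*(iii) The least size of an embedding of $\mathcal D_n\times\mathbb R^n$ is at least $\Delta_n-1$ and at most $O(n^42^n)$.*

## 5. AN EXAMPLE WITH ONE STARTING POINT

Theorem 3.3 rests on the variety of degrees in $\mathcal D_n$. Exponential size can also be forced when the matrix is fixed, the set of instances is convex, and one starting point is enough. In this section $n\ge1$ is an index, and no longer the order of the matrix.

**Theorem 5.1.** *There are a matrix $B$ of order $2n+O(1)$ and an injective affine map $p\mapsto q(p)$ on $Q=[-1,1]^2$ such that $C=\{(B,q(p))\mid p\in Q\}$ has the following properties.*

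*(i) Every embedding of $C$ has size at least $2^n$.*

*(ii) $C$ has an embedding of size $O(2^n)$, given by the stationary points of a $C^3$ function of two variables on a fixed disc. Its start problem is strictly convex and independent of $p$.*

We identify $\mathbb R^2$ with $\mathbb C$ and write $\|\cdot\|$ for the maximum norm. We write $a\sim b$ if $a$ and $b$ lie in a common closed quadrant. Let $K=2^n$ and $\Lambda(r)=\operatorname{dist}(r,2\mathbb Z)$. Let $V$ be the set of all $(p,r,u,v)\in Q\times\mathbb R\times\mathbb C^2$ that satisfy one of the following conditions.

**(V1)** $-1\le r\le0$, $\ \|p\|=-r$, $\ \|u\|=1$, $\ v=0$, $\ p\sim u$.

**(V2)** $j\le r\le j+1$ for some $j\in\{0,\dots,K-1\}$, $\ p=0$, $\ \|u\|=1-\Lambda(r)$, $\ \|v\|=\Lambda(r)$. Moreover, $v\sim u^2$ if $j$ is even, and $u\sim v^2$ if $j$ is odd.

**(V3)** $K\le r\le K+1$, $\ \|p\|=\min\{r-K,K+1-r\}$, $\ \|u\|=K+1-r$, $\ v=0$, $\ p\sim u$.

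The conditions agree at integer values of $r$. In (V2) an angle is passed back and forth between $u$ and $v$, and its winding number doubles at each of the $K$ passages.

**Lemma 5.2.** *There are $B$ and $q(p)$ of the form stated in Theorem 5.1 such that $\{(p,x)\mid p\in Q,\ x\in M(B,q(p))\}$ is mapped homeomorphically onto $V$ by keeping $p$ and five shifted coordinates of $x$.*

**Proof:** The signs of the real and imaginary parts of $u^2$ are determined by linear inequalities in $u$. The two parities in (V2) are expressed by $\Lambda(r+\frac12)\ge\frac12$ and $\Lambda(r+\frac12)\le\frac12$. Hence $V$ is described by conjunctions and disjunctions of a bounded number of non-strict affine inequalities in $p,r,u,v,\Lambda(r),\Lambda(r+\frac12)$.

On $[0,2K]$ we compute $\Lambda$ by applying $r\mapsto|r-2^i|$ for $i=n,\dots,1$, followed by $r\mapsto1-|r-1|$. Express an inequality $l\le0$ by $l^+=0$, a conjunction by a sum, and a disjunction by a minimum. This gives $V=\{\phi=0\}$, where $\phi\ge0$ is built from affine functions and $2n+O(1)$ positive parts.

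We use the standard encoding of such functions by complementarity (cf. Mehta (2018)). Write $w=Bx+q(p)$.

- Five variables represent $r$ and the real coordinates of $u,v$, each increased by $1$. For these we put $w_i=0$.
- Each positive part $l_i^+$ receives a variable $x_i$ with $w_i=x_i-l_i$, where $l_i$ is affine in $p$ and the earlier variables. Complementarity forces $x_i=l_i^+$.
- A last variable $x_*$ has $w_*=-\phi-x_*$. This forces $\phi=0$ and $x_*=0$.

Including the positive parts of both coordinates of $p$ makes $q$ injective. □

**Proof of Theorem 5.1(i):** The compact polyhedron $V$ is a retract of a neighbourhood. By Lemmas 2.2 and 5.2 we can therefore fix $t<1$ with the following property. On the compact zero set $X$ of $G(p,y):=H((B,q(p)),y,t)$ there is a continuous map
$$(p',r,u,v):X\to V\qquad\text{with}\qquad\|p'-p\|<\tfrac14.$$
Extend its components continuously to $Q\times\mathbb R^N$.

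Let $\Omega$ be the product of the interior of $Q$ with an open ball containing all $y$-components of $X$. For $s\in[-\frac12,K+\frac12]$ put $\Omega_s=\Omega\cap\{r>s\}$ and $X_s=X\cap\{r=s\}$. Points of $X$ with $r\ge-\frac12$ have $\|p'\|\le\frac12$ and so lie in $\Omega$. Hence $X\cap\partial\Omega_s\subseteq X_s$. For a continuous function $a:Q\times\mathbb R^N\to\mathbb C$ without zeros on $X_s$, we may thus define
$$W(s,a):=\deg\big((a,G),\Omega_s\big).$$
This number has three properties.

a) $W(s,a)=W(s,a')$ if, at each point of $X_s$, the segment from $a$ to $a'$ avoids $0$. This is homotopy invariance.

b) $W(s,a)=W(s',a)$ if $a$ has no zero on $X\cap\{s\le r\le s'\}$. This is excision.

c) $W(s,a^2)=2W(s,a)$. Indeed, for small $\delta>0$ the zeros of $(a^2-\delta^2,G)$ split into those with $a=\delta$ and those with $a=-\delta$, and each part contributes $W(s,a)$.

All zeros of $(p,G)$ have $\|p'\|<\frac14$ and lie in $\Omega_{-1/2}$. By a), b) and (V1),
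$$m=W(-\tfrac12,p)=W(-\tfrac12,p')=W(-\tfrac12,u)=W(0,u).$$

Let $j<K$ be even. By (V2), the function $u^2+v$ has no zero on $X\cap\{j\le r\le j+1\}$. It equals $u^2$ on $X_j$ and $v$ on $X_{j+1}$. Therefore $W(j+1,v)=2W(j,u)$. For odd $j$, the function $v^2+u$ gives $W(j+1,u)=2W(j,v)$. After $K$ steps we have $W(K,u)=2^Km$.

For any $p_0$ with $\|p_0\|\le\frac14$, condition (V3) now yields
$$2^Km=W(K+\tfrac12,u)=W(K+\tfrac12,p')=W(K+\tfrac12,p-p_0).\tag{5.1}$$
The last number is the degree of $G(p_0,\cdot)$ on $\{y\mid(p_0,y)\in\Omega_{K+1/2}\}$. Since $m\ne0$, Lemma 2.3(i) shows that the size is at least $K$. □

**Proof of Theorem 5.1(ii):** Let $A=\{\pm2^K\pm2^{K-1}\pm\dots\pm2\}$. This is an arithmetic progression of $2^K$ real numbers with difference $4$. The distance to $A$ is
$$\delta(y_1)=\Big|\cdots\big|\,|y_1|-2^K\big|-\dots-2\Big|,$$
which takes $O(K)$ operations. For $y=y_1+iy_2$ and $R=2^{K+1}+K$, put
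$$h(y):=\kappa\big((1-\delta(y_1)^2-y_2^2)^+\big)^4+\big((|y|^2-R^2)^+\big)^4.$$
This is a $C^3$ function with one bump on the unit disc around each $a\in A$. On that disc,
$$\nabla h=8\kappa(1-|y-a|^2)^3(a-y).$$
We choose $\kappa>0$ so that the maximum of $|\nabla h|$ there, attained at $|y-a|=1/\sqrt7$, equals $\frac12$. Since $y_1-a=\delta(y_1+1)-1$ on each disc, $\nabla h$ has size $O(K)$.

Let $\hat p$ be the non-negative multiple of $p$ with $|\hat p|=\|p\|$, and consider
$$P_p(t):\qquad\min\big\{(1-t)|y|^2+t\,(h(y)-\langle\hat p,y\rangle)\ \big|\ |y|^2\le(R+1)^2\big\}.$$
Let $H$ be the gradient of the objective. For $|y|\ge R+1$ we have $\langle H,y\rangle>0$. So the stationary points are exactly the zeros of $H$, and these are uniformly bounded for $t\in[0,1]$. At $t=0$ we have $H=2y$. This gives (E1), and (E2) with $m=1$.

For (E3), Lemma 5.2 shows that it suffices to find continuous functions $r,u,v$ of $y$ with $(p,r,u,v)\in V$ whenever $\nabla h(y)=\hat p$. Write $\nu(w)=w/\|w\|$ and distinguish four regions.

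1. For $|y|\ge R$, put $r=-|\nabla h(y)|$, $u=\nu(y)$ and $v=0$.

2. For $R-K\le|y|\le R$, put $r=R-|y|$. If $r\in[j,j+1]$ with $j$ even, put
$$u=(1-\Lambda(r))\,\nu\big(y^{2^j}\big),\qquad v=\Lambda(r)\,\nu\big(y^{2^{j+1}}\big).$$
For odd $j$, exchange the two exponents.

3. On the disc $|y|\le R-K$ with the open unit discs removed, put $r=K$, $u=\nu(\omega(y))$ and $v=0$. Here $\omega$ is continuous and nowhere zero, equals $y^{2^K}$ on the outer circle, and equals $a-y$ on the circle around $a$. To see that $\omega$ exists, divide these boundary values by $\prod_{a\in A}(y-a)$. The quotient has winding number zero on every boundary circle. It therefore has a continuous logarithm, which extends by Tietze's theorem.

4. On the unit disc around $a$, put $r=K+1-|\nabla h(y)|$ if $|y-a|\le1/\sqrt7$, and $r=K+|\nabla h(y)|$ otherwise. Put $v=0$ and $u=(K+1-r)\,\nu(a-y)$, with $u=0$ at the centre.

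The definitions agree on the common boundaries. If $\nabla h(y)=\hat p$, then (V1) holds in region 1 and (V3) holds in region 4. In regions 2 and 3 we have $\nabla h=0$, so $p=0$ and (V2) holds. □

**Remark 5.3.** Equation (5.1) holds for every embedding of $C$, however its functions are represented. Let $\|p_0\|\le\frac14$, and let $t$ be close to $1$. If the zeros of $H((B,q(p_0)),\cdot,t)$ are all regular, then there are at least $2^{2^n}$ of them, although the underlying problem has order only $2n+O(1)$.
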